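\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\grad}{\mathop{\mathrm{grad}}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Sle}{S_{\rm le}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Nd}{\mathfrak{N}_{\rm det}}
\newcommand{\Nr}{\mathfrak{N}_{\rm ran}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\setlist[enumerate]{label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title[Number of center points in localized Cayley parametrization]{The Number of Center Points in Localized Cayley Parametrization for Optimization over Stiefel Manifold}
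\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The adaptive localized Cayley parametrization of Kume and Yamada minimizes a smooth cost over $\St(p,N)$ in Cayley coordinates, and it changes the center point when the coordinates leave a spectral-norm ball. We bound the worst-case number of center points needed to reach an $\epsilon$-stationary point that is no worse than the initial point. The cost can be examined only inside balls of radius $T\ge 3/2$, and there it can be examined free of charge. Let $\Delta$ bound the initial optimality gap, and let $\lambda=\log(T\Delta/\epsilon)$. For the block diagonal center points of Kume and Yamada, we show that (i) the number is $\Theta(\Delta/\epsilon)$ if $T\lesssim\sqrt{p/\lambda}$, even for randomized strategies; (ii) for randomized strategies and $\sqrt p\le T\lesssim p/\sqrt\lambda$, it is $\Delta\sqrt p/(\epsilon T)$ up to a factor $O(\sqrt\lambda)$ and an additive constant; (iii) if $T\gtrsim p$, six random center points succeed with probability at least $1/2$. Deterministic strategies need $\Omega(\min\{p,\Delta/\epsilon\})$ center points for every such $T$, even if all orthogonal matrices are allowed as center points. The lower bounds use costs with $O(\Delta T^2)$-Lipschitz gradients.
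\end{abstract}
\maketitle

\section{Introduction}
For integers $2\le p\le N$, let $\St(p,N):=\{U\in\R^{N\times p}\mid U^\TT U=I_p\}$ be the Stiefel manifold. For a differentiable $f:\R^{N\times p}\to\R$, let $\grad f(U)$ be the orthogonal projection of $\nabla f(U)$ onto the tangent space of $\St(p,N)$ at $U$. We study the task that descent methods are designed for.

\begin{problem}\label{prob}
Let $U_0\in\St(p,N)$, $L>0$ and $\Delta\ge2\epsilon>0$. Let $f:\R^{N\times p}\to\R$ have an $L$-Lipschitz gradient and satisfy $f(U_0)-\min_{\St(p,N)}f\le\Delta$. Then
\[
\text{find } U\in\St(p,N)\ \text{ such that }\ f(U)\le f(U_0)\ \text{ and }\ \|\grad f(U)\|_F\le\epsilon .
\]
\end{problem}

The generalized Cayley transform $\Phi_S$ \cite{KY22}, with a \emph{center point} $S\in\Or(N)$, gives Euclidean coordinates $V=\Phi_S(U)$ on an open subset of $\St(p,N)$. These coordinates degenerate as $\|V\|_2\to\infty$, which has motivated several ways of moving the center point \cite{YE03,HT10,Lez19}. The \emph{adaptive localized Cayley parametrization (ALCP)} of Kume and Yamada \cite{KY23} runs a Euclidean algorithm until $V$ exceeds a threshold. It then computes a new center point from the current estimate and restarts the algorithm. To keep the iterations cheap, it takes its center points from $\Or_p(N)$, where
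\[
\Or_m(N):=\{\diag(C,I_{N-m})\mid C\in\Or(m)\}\qquad(p\le m\le N).
\]

Each restart discards the memory of the Euclidean algorithm, so the strategy is most attractive when center points change rarely. In the experiments of \cite{KY23}, the average number of changes never exceeds $2.84$. The theory gives much less. The proof of \cite[Theorem 3.9]{KY23} allows $O(\epsilon^{-2})$ changes before the gradient in Cayley coordinates falls below $\epsilon$. The recent chart-restart analysis in \cite[Theorem 3.7]{THYL26} also allows infinitely many restarts, and shows that the gradient tends to zero along them. This leads to the following question:
\begin{quote}
\emph{How far can the number of center points be reduced by a better Euclidean algorithm, a better choice of center points, or a larger threshold?}
\end{quote}
To cover all such improvements at once, we give away everything that can be learned in the \emph{localized chart}
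\[
\Ball_T(S):=\{\Phi_S^{-1}(V)\mid \|V\|_2\le T\}\subset\St(p,N),
\]
and we charge only for center points. Throughout, $T\ge3/2$. The value $3/2$ is the threshold used in the experiments of \cite{KY23}.

\begin{definition}[Localized strategy]\label{def:strategy}
A \emph{localized strategy} with radius $T$ and block size $m$ knows all the data of Problem~\ref{prob} except $f$. It chooses $S_1,S_2,\ldots\in\Or_m(N)$ adaptively. After choosing $S_l$, it receives $f$ and $\nabla f$ on the whole of $\Ball_T(S_l)$. Finally it outputs a point of $\St(p,N)$. Let $\Nd$ be the least number of center points with which a deterministic strategy solves every instance of Problem~\ref{prob}. Let $\Nr\le\Nd$ be the corresponding number for randomized strategies that succeed with probability at least $1/2$ on each instance. All choices are assumed measurable.
\end{definition}

\begin{remark}[ALCP as a localized strategy]\mbox{}
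\begin{enumerate}
\item ALCP with threshold $T_0\ge1$ and trial steps of spectral norm at most $s$ is a localized strategy with $m=p$ and any $T\ge T_0+s$, whichever first-order Euclidean algorithm it employs. For the line-search methods analyzed in \cite{KY23}, the condition $f(U)\le f(U_0)$ holds automatically.
\item An evaluation at an arbitrary point of $\St(p,N)$ can be simulated with one more center point (see Section~\ref{sec:cayley}). Without a bound on trial steps, our lower bounds therefore apply to the number of center points plus the number of evaluations made outside the localized charts.
\end{enumerate}
\end{remark}

Put $\lambda:=\log(T\Delta/\epsilon)>1$. The table summarizes Theorems~\ref{thm:upper} and~\ref{thm:lower} for the center points of \cite{KY23}, that is, for $m=p$. Here $c$ and $\kappa$ are absolute constants, and the lower bounds assume $L\ge\kappa\Delta T^2$.
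\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
radius & lower bound on $\Nr$ & upper bound on $\Nr$\\ \hline
$T^2\le cp/\lambda$ & $\lfloor\Delta/(22\epsilon)\rfloor$ & $1+10\Delta/\epsilon$\\
$p\le T^2\le cp^2/\lambda$ & $\lfloor c\Delta\sqrt p/(\epsilon T\sqrt\lambda)\rfloor$ & $\kappa\,(1+\Delta\sqrt p/(\epsilon T))$\\
$T\ge\kappa p$ & -- & $6$
\end{tabular}
\end{center}
Thus, when $p$ is large, raising the threshold saves at most a constant factor until $T$ is nearly $\sqrt p$. Beyond $\sqrt p$ it does help, if the center point is placed at random away from the current estimate. Randomness matters here: for $p\ge48$ and $L\ge\kappa\Delta T^2$, we show $\Nd\ge\lfloor\min\{p/4,\Delta/(22\epsilon)\}\rfloor$ for all $T$ and $m$. The block size matters too. The first row persists as long as $T^2(\lambda+m-p)\le cp$, whereas a single random center point suffices if $m\ge\kappa p$.

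To our knowledge, these are the first lower bounds on the number of adaptively chosen center points. Hiding a descent path is a classical technique \cite{Ald83,Vav93,Zha09,BM20}. The difficulty here is that the diameter of one localized chart is comparable to that of the whole manifold. The main new ingredients are two matching least-singular-value estimates, Lemmas~\ref{lem:center} and~\ref{lem:long}. For $m=p$ and $1\ll\ell\le\sqrt p$, they identify $\ell\sqrt p$ as the order of the radius that a random chart needs in order to capture an unknown point at Frobenius distance $\ell$. Section~\ref{sec:related} compares the results with earlier work.

\medskip\noindent\textbf{Notation.}
$\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\smin(X):=\min_{\|v\|=1}\|Xv\|$. A matrix $X$ is a \emph{contraction} if $\|X\|_2\le1$, and a \emph{strict} one if $\|X\|_2<1$. The matrix $I_{N\times p}$ consists of the first $p$ columns of the identity. We split $S\in\Or(N)$ as $[\Sle\ S_{\rm ri}]$, where $\Sle$ has $p$ columns. The letters $c,c_i,\kappa,\kappa_i$ denote positive absolute constants.

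\section{Preliminaries}
\subsection{Localized Cayley charts}\label{sec:cayley}
Let $\varphi(X):=(I-X)(I+X)^{-1}=2(I+X)^{-1}-I$. This involution exchanges skew-symmetric matrices and orthogonal matrices without eigenvalue $-1$. For $S\in\Or(N)$ and $U\in\St(p,N)$, put $X:=\Sle^\TT U$. If $I+X$ is invertible, then \cite{KY22,KY23}
\[
\Phi_S(U):=\begin{bmatrix}A_S&-B_S^\TT\\ B_S&0\end{bmatrix},\qquad
\begin{aligned}A_S&:=(I+X)^{-\TT}(X^\TT-X)(I+X)^{-1},\\ B_S&:=-S_{\rm ri}^\TT U(I+X)^{-1}.\end{aligned}
\]
The map $\Phi_S$ is a bijection onto the skew-symmetric matrices of this block form, with inverse $\Phi_S^{-1}(V)=S\varphi(V)I_{N\times p}$. In particular, $\Ball_T(S)$ is compact.

\begin{lemma}\label{lem:chart}
With the notation above, the following hold.
\begin{enumerate}
\item If $U\in\Ball_T(S)$, then $\smin(\Sle+U)\ge2/\sqrt{1+T^2}>3/(2T)$.
\item If $I+X$ is invertible, then $\|\Phi_S(U)\|_2\le3\|(I+X)^{-1}\|_2$.
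\item If $\|X-P\|_2\le1/10$ for a symmetric $P\succeq0$, then $U\in\Ball_{3/2}(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\Sle+U=2S(I+V)^{-1}I_{N\times p}$, $\|I+V\|_2^2=1+\|V\|_2^2$ and $T\ge3/2$. For the other parts, use $\|\Phi_S(U)\|_2\le\|A_S\|_2+\|B_S\|_2$. Part (b) follows from $A_S=(I+X)^{-1}-(I+X)^{-\TT}$. In (c), we have $\|(I+X)^{-1}\|_2\le10/9$ and $\|X^\TT-X\|_2\le1/5$, so $\|\Phi_S(U)\|_2\le20/81+10/9<3/2$.
\end{proof}

Let $Q_1\Sigma Q_2^\TT$ be a singular value decomposition of the upper $p\times p$ block of $U$. The center point chosen by \cite[Algorithm 1]{KY23} is $S(U):=\diag(Q_1Q_2^\TT,I_{N-p})$. It satisfies $S(U)_{\rm le}^\TT U\succeq0$. By Lemma~\ref{lem:chart}(c), $\Ball_T(S(U))$ contains every $U'\in\St(p,N)$ with $\|U'-U\|_F\le1/10$.

\subsection{Random orthogonal matrices}
\begin{fact}[{\cite[Theorem 5.17]{Mec19}}]\label{fact:conc}
Let $O$ be Haar distributed on $\SO(n)$, and let $F:\SO(n)\to\R$ be $1$-Lipschitz for $\|\cdot\|_F$. Then $\Pr(F(O)\ge\mathbb EF(O)+t)\le e^{-(n-2)t^2/24}$ for $t>0$.
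\end{fact}

\begin{fact}[Schur reduction; see \cite{Ner02}]\label{fact:schur}
Let $Z$ be a contraction with $I+Z$ invertible, partitioned with a leading $j\times j$ block. Then $\red(Z):=Z_{11}-Z_{12}(I+Z_{22})^{-1}Z_{21}$ is a contraction, and it is orthogonal if $Z$ is. The leading block of $(I+Z)^{-1}$ is $(I+\red(Z))^{-1}$. Moreover, $\red(Z\,\diag(O,I))=\red(Z)O$ for $O\in\Or(j)$.
\end{fact}

We call $\Xi_k:=\varphi(H)$, with $H$ Haar distributed on $\SO(k)$, a \emph{Cauchy matrix} of size $k$. Part (a) of the next lemma is known \cite{Ner02}. Appendix~\ref{app} proves the lemma and Fact~\ref{fact:schur}.

\begin{lemma}\label{lem:cauchy}\mbox{}
\begin{enumerate}
\item If $F\in\R^{k\times j}$ has orthonormal columns, then $F^\TT\Xi_kF$ has the law of $\Xi_j$.
\item If $j$ is even, $Z\in\R^{j\times j}$ and $t>0$, then $\Pr(\|Z+\Xi_j\|_2<t)\le(1+t^{-2})^{-j(j-1)/4}$.
\end{enumerate}
\end{lemma}

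\section{The number of center points}
\subsection{A strategy with random center points}
For a contraction $X$ and a Haar distributed $H\in\Or(p)$, the matrix $H+X$ can be singular with probability $1/2$. This happens when $X$ is orthogonal. With constant probability, however, its inverse obeys the following weighted bound.

\begin{lemma}\label{lem:resolvent}
Let $X\in\R^{p\times p}$ be a strict contraction, let $B\in\R^{p\times p}$, and let $H$ be Haar distributed on $\Or(p)$. With probability at least $1/8$,
\[
\|B(H+X)^{-1}B\|_2\le\kappa_1\|B\|_F^2 .
\]
\end{lemma}
\begin{proof}
We first show that, for all $x,y\in\R^p$,
\begin{equation}\label{eq:entry}
\Pr\bigl(|x^\TT(H+X)^{-1}y|\le5\|x\|\|y\|\bigr)\ge1/4 .
\end{equation}
Let $x,y$ be unit vectors. Choose an orthonormal basis whose first two vectors span a plane containing $y$ and $Xx$. Put $J:=(I+XH^\TT)^{-1}=H(H+X)^{-1}$. We may replace $H^\TT$ by $H^\TT\diag(O,I)$, with an independent Haar distributed $O\in\Or(2)$. By Fact~\ref{fact:schur}, the leading $2\times2$ block of $J$ is then $(I+YO)^{-1}$, where $Y$ is a contraction independent of $O$.

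Let $s_1,s_2$ be the singular values of $Y$. Given $Y$, the matrix $I+YO$ is orthogonally similar to $I+\diag(s_1,s_2)O'$, with $O'$ Haar distributed on $\Or(2)$. With probability $1/4$, $O'$ is a rotation by an angle $\theta$ with $\cos\theta\ge0$. In that case
\[
\det(I+YO)=1+(s_1+s_2)\cos\theta+s_1s_2\ge1 .
\]
Since $\|I+YO\|_2\le2$, the leading block of $J$ then has norm at most $2$.

On this event, let $v:=(H+X)^{-1}y$. From $Hv=Jy$ and $Xv=y-Jy$, we get
\[
\|(I-X^\TT X)v\|^2\le\|v\|^2-\|Xv\|^2=2y^\TT Jy-1\le3 .
\]
Hence $|x^\TT v|\le|(Xx)^\TT(y-Jy)|+\|(I-X^\TT X)v\|\le3+\sqrt3$, which proves \eqref{eq:entry}.

We pass to the norm with Gaussian test vectors, as in \cite{SST06}. Let $g,g'\in\R^p$ be standard Gaussian vectors, independent of each other and of $H$. Put $Z:=B(H+X)^{-1}B$. Given $H$ and $g'$, the variable $g^\TT Zg'$ is centered normal with standard deviation $\|Zg'\|\ge\|Z\|_2|u^\TT g'|$, where $u$ is a top right singular vector of $Z$. A standard normal variable has modulus below $1/32$ with probability less than $1/32$. So, given $H$, we have $|g^\TT Zg'|\ge\|Z\|_2/1024$ with probability at least $15/16$. By Markov's inequality, $\|B^\TT g\|\|Bg'\|\le16\|B\|_F^2$ with probability at least $15/16$.

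Put $\kappa_1:=80\cdot1024$. Given any $H$ with $\|Z\|_2>\kappa_1\|B\|_F^2$, the event $|g^\TT Zg'|\le5\|B^\TT g\|\|Bg'\|$ thus has probability at most $1/8$. Its unconditional probability is at least $1/4$ by \eqref{eq:entry}. The claim follows.
\end{proof}

We now multiply the center point $S(U)$ by a M\"obius image of a Haar matrix.

\begin{lemma}[Random center point]\label{lem:center}
Let $U\in\St(p,N)$, $1\le\ell\le\sqrt p$ and $r:=1-\ell/\sqrt p$. With $H$ Haar distributed on $\Or(p)$, put
\begin{equation}\label{eq:center}
C:=(H+rI)(I+rH)^{-1}\in\Or(p),\qquad S:=S(U)\,\diag(C,I_{N-p}).
\end{equation}
Every fixed $U'\in\St(p,N)$ with $\|U'-U\|_F\le\ell$ lies in $\Ball_{\kappa_2\ell\sqrt p}(S)$ with probability at least $1/8$. If $\ell=\sqrt p$, this holds for every fixed $U'\in\St(p,N)$.
\end{lemma}
\begin{proof}
Let $X$ be a strict contraction. Put $B:=(I+rX)^{-1}$ and $\widetilde X:=(X+rI)B$. Then $\widetilde X$ is a strict contraction, because
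\[
\|(I+rX)v\|^2-\|(X+rI)v\|^2=(1-r^2)(\|v\|^2-\|Xv\|^2).
\]
We have $C+X=B^{-1}(H+\widetilde X)(I+rH)^{-1}$ and $I+rH=r(H+\widetilde X)+(1-r^2)B$. Therefore
\[
(C+X)^{-1}=rB+(1-r^2)B(H+\widetilde X)^{-1}B .
\]
By Lemma~\ref{lem:resolvent}, with probability at least $1/8$,
\begin{equation}\label{eq:smin}
\smin(C+X)\ge\bigl(\|B\|_2+2\kappa_1(1-r)\|B\|_F^2\bigr)^{-1}.
\end{equation}
Both sides are continuous in $X$. By the reverse Fatou lemma, the same statement holds for every contraction $X$.

Take $X:=S(U)_{\rm le}^\TT U'$. If $\|U'-U\|_F\le\ell$, then $X=P+D$ with $P\succeq0$ and $\|D\|_F\le\ell$. At most $4\ell^2$ singular values of $D$ exceed $1/2$, so at most $4\ell^2$ singular values of $I+rX$ are below $1/2$. All of them are at least $1-r$. Hence
\[
\|B\|_2\le\sqrt p,\qquad\|B\|_F^2\le4p+4\ell^2/(1-r)^2=8p .
\]
If $\ell=\sqrt p$, then $B=I$ and these bounds hold for all $U'$. Finally, $I+\Sle^\TT U'=C^\TT(C+X)$. So \eqref{eq:smin} and Lemma~\ref{lem:chart}(b) give the claim with $\kappa_2:=3+48\kappa_1$.
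\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is an absolute constant $\kappa$ such that the following hold for all $2\le p\le m\le N$, $T\ge3/2$ and $L>0$.
\begin{enumerate}
\item $\Nd\le1+10\Delta/\epsilon$.
\item $\Nr\le\kappa\,(1+\Delta\sqrt p/(\epsilon T))$.
\item $\Nr\le6$ if $T\ge\kappa p$, and $\Nr\le1$ if $m\ge\kappa p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start with $U:=U_0$, and choose one center point $S$ in each round. If $\Ball_T(S)$ contains a solution of Problem~\ref{prob}, output one. Otherwise replace $U$ by a minimizer of $f$ over $\{U\}\cup\Ball_T(S)$.

Fix $\ell>0$. As in Ekeland's variational principle, let $U^+$ minimize $f(U')+\epsilon\|U'-U\|_F$ over $U'\in\St(p,N)$ with $\|U'-U\|_F\le\ell$. If $\|U^+-U\|_F<\ell$, then $f(U')\ge f(U^+)-\epsilon\|U'-U^+\|_F$ for $U'\in\St(p,N)$ near $U^+$, so $U^+$ is a solution. Otherwise $f(U^+)\le f(U)-\epsilon\ell$. Call a round \emph{good} if $U^+\in\Ball_T(S)$. There are at most $1+\Delta/(\epsilon\ell)$ good rounds.

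(a) With $S:=S(U)$ and $\ell:=1/10$, every round is good.

(c) A global minimizer $U^\star$ is a solution. If $T\ge\kappa_2p$, six independent center points \eqref{eq:center} with $\ell=\sqrt p$ all miss $U^\star$ with probability at most $(7/8)^6<1/2$.

For large $m$, take $S:=\diag(C,I_{N-m})$ with $C$ Haar distributed on $\Or(m)$. The first $p$ columns of $C$ have the law of $\mathsf G(\mathsf G^\TT\mathsf G)^{-1/2}$, with $\mathsf G\in\R^{m\times p}$ standard Gaussian. Let $\widetilde U$ consist of the first $m$ rows of $U^\star$. By \cite[Theorem II.13]{DS01}, $\mathbb E\|\mathsf G^\TT\widetilde U\|_2\le2\sqrt p$ and $\Pr(\smin(\mathsf G)\le\sqrt m-\sqrt p-t)\le e^{-t^2/2}$. Hence, if $m\ge\kappa p$, then $\|\Sle^\TT U^\star\|_2\le16\sqrt{p/m}\le1/10$ with probability at least $1/2$. Apply Lemma~\ref{lem:chart}(c) with $P=0$.

(b) The cases $T\le\kappa_2\sqrt p$ and $T\ge\kappa_2p$ follow from the above. Otherwise use \eqref{eq:center} with $\ell:=T/(\kappa_2\sqrt p)$. Given the past, each round is good with probability at least $1/8$. The expected number of rounds is thus at most $8(1+\Delta/(\epsilon\ell))$, and Markov's inequality completes the proof.
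\end{proof}

Theorem~\ref{thm:upper} counts center points only. It gives no bound on the computation inside a chart.

\subsection{A cost with a hidden valley}
For the lower bounds, let $p\ge48$, $U_0:=I_{N\times p}$ and $d:=\lfloor p/8\rfloor$. Let $\mathcal H\subset\R^m$ be the subspace on which the first $2d$ coordinates vanish. Its dimension is $n:=m-2d\ge3p/4$.

A \emph{$k$-step} is a matrix $R\in\SO(m)$ that fixes $\mathcal H^\perp$ pointwise and satisfies $\operatorname{rank}(R-I)\le k$. Given $k$-steps $R_1,\ldots,R_K$ with $k\ge2$ and $K\ge1$, write $R_i=e^{\Omega_i}$. Here $\Omega_i$ is a skew-symmetric matrix, chosen as a measurable function of $R_i$, with $\|\Omega_i\|_2\le\pi$ and $\ker\Omega_i=\ker(R_i-I)$. Fix a smooth $\omega:\R\to[0,1]$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $0\le\omega'\le2$. Let $\mathrm{Rot}(t)$ be the plane rotation by $t$. Define
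\begin{align*}
Y(t)&:=\diag\bigl(\mathrm{Rot}(t),\mathrm{Rot}(t/2),\ldots,\mathrm{Rot}(t/2^{d-1})\bigr),\\
G(t)&:=\diag(Y(t),I_n)\,e^{\omega(t/\sqrt k)\Omega_1}\,e^{\omega(t/\sqrt k-1)\Omega_2}\cdots e^{\omega(t/\sqrt k-K+1)\Omega_K},\\
\gamma(t)&:=\diag(G(t),I_{N-m})\,I_{N\times p}.
\end{align*}
Put $t_l:=l\sqrt k$ and $\Lambda:=t_K$. The path $\gamma$ performs the step $R_l$ during $[t_{l-1},t_l]$. The block $Y$ is a clock that prevents self-intersections, a device used for discrete local search in \cite{Zha09}. Since $\|\Omega_i\|_F\le\pi\sqrt k$, we have
\begin{equation}\label{eq:speed}
\|G'(t)\|_F\le(8/3+4\pi^2)^{1/2}<7,
\end{equation}
and $\|G''(t)\|_F$ is bounded by an absolute constant. We say that a center point $S$ \emph{sees} the time $t$ if $\smin(\Sle+\gamma(t))>1/T$.

\begin{lemma}\label{lem:valley}
Suppose that $\Lambda\le\min\{2^{d-1},\Delta/(15\epsilon)\}$. Then the steps determine a smooth $f:\R^{N\times p}\to\R$ with the following properties.
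\begin{enumerate}
\item $f(U_0)=0$, $f\ge-\Delta$, and $\nabla f$ is $\kappa_3\Delta T^2$-Lipschitz.
\item If $\Ball_T(S)$ contains a solution of Problem~\ref{prob}, then $S$ sees a time in $[t_K,\Lambda+1]$.
\item For each $l\le K$ there is a map $a_l$ on $\St(p,N)$, depending on the steps only through $R_1,\ldots,R_l$, such that $(f,\nabla f)=a_l$ on $\Ball_T(S)$ whenever $S$ sees no time in $[t_l,\Lambda+1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first read the time from the clock. Let $\mathcal O$ be the open set of $U\in\R^{N\times p}$ whose leading $2d\times2d$ block is at Frobenius distance less than $1/2$ from $Y(t)$ for some $t\in(-2,\Lambda+2)$. Two such times for the same $U$ satisfy $|t-t'|<\pi/2$. Indeed, otherwise $2^{-i}|t-t'|\in[\pi/2,\pi]$ for some $0\le i<d$, because $\Lambda+4\le2^{d-1}\pi$, and then $\|Y(t)-Y(t')\|_F\ge2$.

The complex number $z:=U_{11}+\mathrm iU_{21}$, formed from two entries of $U$, satisfies $|z-e^{\mathrm it}|<1/2$. It therefore has a unique argument $\tau(U)$ within $\pi/6$ of $t$, and $\tau(U)$ does not depend on the choice of $t$. Since $|z|>1/2$, the function $\tau:\mathcal O\to(-3,\Lambda+3)$ is smooth, and its first two derivatives are bounded by absolute constants.

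For $U\in\mathcal O$, put
\begin{gather*}
h(U):=12T^2\|U-\gamma(\tau(U))\|_F^2+b(\tau(U)),\\
b(t):=-t/\Lambda+\omega(-t)+5\omega(t-\Lambda).
\end{gather*}
On $(-3,\Lambda+3)$ we have $b\ge-2$, with $b(t)>0$ for $t<0$ and $b(t)\ge1$ for $t\notin(-1,\Lambda+1)$. Hence
\begin{equation}\label{eq:tube}
h(U)<1\ \Longrightarrow\ \tau(U)\in(-1,\Lambda+1)\ \text{ and }\ \|U-\gamma(\tau(U))\|_F<\frac1{2T}\le\frac13 .
\end{equation}
Together with Lemma~\ref{lem:chart}(a), this gives
\begin{equation}\label{eq:sees}
U\in\Ball_T(S)\cap\mathcal O\ \text{ and }\ h(U)<1\ \Longrightarrow\ S\text{ sees }\tau(U).
\end{equation}
Let $\chi(s):=s+(1-s)\omega(s)$. Then $\chi(s)=s$ for $s\le0$, $\chi(s)>0$ for $s>0$, and $\chi(s)=1$ for $s\ge1$. Define $f:=(\Delta/2)\,\chi\circ h$ on $\mathcal O$, and $f:=\Delta/2$ elsewhere.

(a) By \eqref{eq:tube}, the set $\{h<1\}$ lies in a compact subset of $\mathcal O$, so $f$ is smooth. On $\{h<1\}$, the gradient of $h$ is $O(T)$ and its Hessian has operator norm $O(T^2)$. Off this set, all derivatives of $f$ vanish. Also $h(U_0)=0$ and $h\ge-2$.

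(b) Let $U\in\St(p,N)$ satisfy $f(U)\le0$. Then $U\in\mathcal O$, $h(U)\le0$ and $t:=\tau(U)\ge0$. Suppose that $t\le\Lambda$, and consider the curve
\[
U(s):=\diag(G(s)G(t)^\TT,I_{N-m})\,U\in\St(p,N).
\]
Its first two rows are those of $U$ rotated by $s-t$, so $\tau(U(s))=s$ for $s$ near $t$. Moreover, $\|U(s)-\gamma(s)\|_F$ is constant. Thus the derivative of $f(U(s))$ at $s=t$ is $-\Delta/(2\Lambda)$. By \eqref{eq:speed}, $\|\grad f(U)\|_F\ge\Delta/(14\Lambda)>\epsilon$. So every solution has $\tau(U)\in(\Lambda,\Lambda+1)$, and \eqref{eq:sees} applies.

(c) Let $a_l:=(f,\nabla f)$ on the open set $\{U\in\mathcal O\mid\tau(U)<t_l\}$, and $a_l:=(\Delta/2,0)$ elsewhere. Neither $\mathcal O$ nor $\tau$ depends on the steps, and $\gamma(t)$ depends only on $R_1,\ldots,R_l$ for $t<t_l$. If $(f,\nabla f)$ differs from $a_l$ at $U\in\Ball_T(S)$, then $h(U)<1$ and $\tau(U)\in[t_l,\Lambda+1]$. By \eqref{eq:sees}, $S$ sees this time.
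\end{proof}

\subsection{Random steps that a fixed center point cannot see}
For a random step $R$ and $0<\delta\le1$, put
\[
\beta(\delta):=\sup_{Q\in\Or(m),\ E\in\St(p,m)}\Pr\bigl(\smin((Q+R)E)>\delta\bigr).
\]
In bounding $\beta(\delta)$, we may assume that $(Q+I)E$ has rank $p$. Indeed, if $m=p$ and $\det Q=-1$, then $Q+R$ is always singular. In all other cases, the component of $\Or(m)$ containing $Q$ has an element that fixes the columns of $E$. By analyticity, the rank condition holds on a dense subset of that component. The probability is lower semicontinuous in $Q$ by Fatou's lemma, so a bound on this subset extends to the component.

\begin{lemma}[Short steps]\label{lem:short}
Let $(w_1,w_2)$ be a uniformly distributed orthonormal pair in $\mathcal H$, and let $R:=I-2w_1w_1^\TT-2w_2w_2^\TT$. If $m-p+1\le c_1p\delta^2$, then $\beta(\delta)\le2e^{-c_1p\delta^2}$.
\end{lemma}
\begin{proof}
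Let $w$ be the projection of $w_1$ onto the range of $(Q+I)E$, and put $\alpha:=\|w_1-w\|$. Suppose that $\alpha<1$, and let $v\ne0$ be the vector in the range of $E$ with $(Q+I)v=2w$. From $\|v\|=\|2w-v\|$, we get $v^\TT w=\|w\|^2=1-\alpha^2$ and $\|w\|\le\|v\|$. Hence
\[
\tfrac12(Q+R)v=\bigl(w-(1-\alpha^2)w_1\bigr)-\bigl((w_1-w)^\TT v\bigr)w_1-(w_2^\TT v)w_2 .
\]
The first term has norm $\alpha\|w\|$. With $\alpha':=|w_2^\TT v|/\|v\|$, we obtain $\smin((Q+R)E)\le4\alpha+2\alpha'$.

Now $\alpha$ is a $1$-Lipschitz function of $w_1$ with mean square at most $(m-p)/n$. Given $w_1$, the variable $\alpha'$ is a $1$-Lipschitz function of $w_2$ with mean square at most $1/(n-1)$. For small $c_1$, both means are at most $\delta/12$. By Fact~\ref{fact:conc}, each variable exceeds $\delta/6$ with probability at most $e^{-c_1p\delta^2}$.
\end{proof}

Short steps thus remain hidden until $T$ approaches $\sqrt p$. For larger $T$, we use a half turn on a random $k$-dimensional subspace and blur it with a Cauchy matrix. The blurring allows us to use an exact invariance of the Haar measure.

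\begin{lemma}[Long steps]\label{lem:long}
Let $m=p$, let $k\le n$ be a positive multiple of $4$, and put $\eta:=12\sqrt{k/p}$. Let $W\in\R^{p\times k}$ be a uniformly distributed orthonormal $k$-frame in $\mathcal H$, and let $\Xi$ be an independent Cauchy matrix of size $k$. Then
\[
R:=I-2W(I+\eta\Xi)^{-1}W^\TT
\]
is a $k$-step, and $\beta(\delta)\le3e^{-c_2pk\delta^2}$ whenever $p\delta^2\le k$.
\end{lemma}
\begin{proof}
On the range of $W$, the matrix $R$ acts as $-\varphi(\eta\Xi)\in\SO(k)$, so it is a $k$-step. Since $m=p$, we may drop $E$ and assume that $A:=\varphi(Q)$ exists. Put
\[
M:=\eta^{-1}W^\TT AW,\qquad\Gamma:=(I+A)W(I+M)^{-1}.
\]
Both $A$ and $M$ are skew-symmetric.

\emph{Step 1: with probability at least $1-2e^{-k^2/48}$, the matrix $\Gamma$ has $k/2$ singular values that are at least $1$.}
Let $A'$ be the compression of $A$ to $\mathcal H$. The normal form of skew-symmetric matrices gives an orthogonal decomposition $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with $A'\mathcal H_1\subset\mathcal H_2$, $A'\mathcal H_2\subset\mathcal H_1$ and $n_i:=\dim\mathcal H_i\ge\lfloor n/2\rfloor\ge p/4$. Split $W=W_1+W_2$ accordingly. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the ranges of $A'W_2$ and $A'W_1$, respectively. With $N_i:=W_i^\TT\Pi_i$, we have
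\[
\eta M=N_1A'W_2+N_2A'W_1 .
\]
The law of $W$ is unchanged if $W_1$ is replaced by $OW_1$, where $O$ is an independent Haar rotation of $\mathcal H_1$. This replacement does not affect $\Pi_1$. The function $O\mapsto\|W_1^\TT O^\TT\Pi_1\|_F$ is $1$-Lipschitz and has mean square at most $k^2/n_1$. The same applies to the index $2$. By Fact~\ref{fact:conc} with $t=k/\sqrt{n_i}$, we have $\|N_1\|_F,\|N_2\|_F\le4k/\sqrt p$ with probability at least $1-2e^{-k^2/48}$.

In that case, each $N_i$ has at most $k/4$ singular values above $8\sqrt{k/p}$. Require $A'W_2x$ and $A'W_1x$ to be orthogonal to the corresponding right singular vectors of $N_1$ and $N_2$. This leaves a subspace of vectors $x\in\R^k$ of dimension at least $k/2$, on which
\[
\eta\|Mx\|\le8\sqrt{k/p}\,\bigl(\|A'W_2x\|+\|A'W_1x\|\bigr)\le\eta\|A'Wx\|\le\eta\|AWx\| .
\]
For such $x$,
\[
\|\Gamma(I+M)x\|^2=\|x\|^2+\|AWx\|^2\ge\|x\|^2+\|Mx\|^2=\|(I+M)x\|^2 .
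\]
The min-max principle completes Step 1.

\emph{Step 2: given $W$, the matrix $(Q+R)^{-1}$ is an affine function of a Cauchy matrix.}
Put $H:=\varphi(\Xi)$ and $H_0:=\varphi(M)$. Since $k$ is even, $-H_0^\TT H$ is Haar distributed on $\SO(k)$ given $W$. So $\Xi':=\varphi(-H_0^\TT H)$ is a Cauchy matrix given $W$. From $H_0-H=2(I+\Xi)^{-1}(\Xi-M)(I+M)^{-1}$, we obtain, almost surely,
\[
(I+\Xi')H_0^\TT=2(H_0-H)^{-1}=(I+M)+(I+M)(\Xi-M)^{-1}(I+M).
\]
Since $H_0^\TT=(I-M)^{-1}(I+M)$, this reads
\[
(\Xi-M)^{-1}=(I+M)^{-1}(I+\Xi')(I-M)^{-1}-(I+M)^{-1}.
\]
The Woodbury identity, together with $2(Q+I)^{-1}=I+A$ and $(I+A)Q=I-A$, gives
\begin{equation}\label{eq:affine}
\begin{aligned}
2(Q+R)^{-1}Q&=(I-A)+\eta^{-1}(I+A)W(\Xi-M)^{-1}W^\TT(I-A)\\
&=Z+\eta^{-1}\Gamma\Xi'\Gamma^\TT,
\end{aligned}
\end{equation}
where $Z$ depends only on $Q$ and $W$.

\emph{Step 3: conclusion.}
Fix $W$ in the event of Step 1. The singular value decomposition of $\Gamma$ gives a contraction $D\in\R^{p\times k/2}$ such that $F:=\Gamma^\TT D$ has orthonormal columns. If $\smin(Q+R)>\delta$, then \eqref{eq:affine} implies
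\[
\|\eta D^\TT ZD+F^\TT\Xi'F\|_2<2\eta/\delta .
\]
Apply Lemma~\ref{lem:cauchy} with $j=k/2$, for which $j(j-1)/4\ge k^2/32$. We obtain
\[
\beta(\delta)\le2e^{-k^2/48}+\Bigl(1+\frac{p\delta^2}{576k}\Bigr)^{-k^2/32}.
\]
For $p\delta^2\le k$, this is at most $3e^{-c_2pk\delta^2}$.
\end{proof}

\subsection{Lower bounds for all localized strategies}
\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,\kappa>0$ with the following property. Let $48\le p\le m\le N$, $T\ge3/2$, $\Delta\ge2\epsilon$ and $L\ge\kappa\Delta T^2$. Put $\lambda:=\log(T\Delta/\epsilon)$ and $T_*:=\max\{T,\sqrt p\}$.
\begin{enumerate}
\item $\Nd\ge\lfloor\min\{p/4,\ \Delta/(22\epsilon)\}\rfloor$.
\item If $T^2(\lambda+m-p)\le cp$, then $\Nr\ge\lfloor\Delta/(22\epsilon)\rfloor$.
\item If $m=p$ and $T_*^2\lambda\le cp^2$, then $\Nr\ge\lfloor c\Delta\sqrt p/(\epsilon T_*\sqrt\lambda)\rfloor$.
\end{enumerate}
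\end{theorem}
\begin{proof}
In each part we choose $k$ and $K$ satisfying the hypothesis of Lemma~\ref{lem:valley}, and we show that $K-1$ center points do not suffice. We may assume $K\ge1$.

Fix a deterministic strategy that uses $K-1$ center points, and let $S_K:=S(\widehat U)$, where $\widehat U$ is its output. Consider the \emph{simulated run} in which the $l$th center point is answered by $a_l$. (On answers that it cannot receive in a true run, let the strategy act in any fixed way.) In this run, $S_l$ depends only on $R_1,\ldots,R_{l-1}$. Suppose that
\begin{equation}\label{eq:blind}
\text{for every } l\le K,\ \text{the center point } S_l \text{ sees no time in } [t_l,\Lambda+1].
\end{equation}
By Lemma~\ref{lem:valley}(c) and induction on $l$, the simulated run is then the true run on $f$. Since $\widehat U\in\Ball_T(S_K)$, Lemma~\ref{lem:valley}(b) shows that the strategy fails. It remains to arrange \eqref{eq:blind}. Write $S_l=\diag(C_l,I_{N-m})$.

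(a) Take $k:=2$, and let $K$ be the claimed bound. The hypothesis of Lemma~\ref{lem:valley} holds because $\sqrt2\,p/4\le2^{d-1}$ for $p\ge48$. We choose the steps and unit vectors $v_1,\ldots,v_K$ one at a time. When $C_l$ is known, put
\[
Q:=-(R_1\cdots R_{l-1})^\TT C_l,\qquad\mathcal L:=\mathcal H\cap\{v_1,\ldots,v_{l-1}\}^\perp .
\]
The conditions $v\in\mathcal L$ and $Qv\in\mathcal L$ amount to at most $2(2d+l-1)<p$ linear equations. So some unit vector $v_l\in\R^p\times\{0\}$ satisfies them. Let $R_l$ be a rotation in a plane of $\mathcal L$ with $R_lv_l=Qv_l$. Then $R_1\cdots R_lv_l=-C_lv_l$, and this vector lies in $\mathcal H$. Every later $\Omega_i$ annihilates $v_l$, and the clock fixes $\mathcal H$. Hence $(C_l+G(t))v_l=0$ for all $t\ge t_l$, which gives \eqref{eq:blind}.

For (b) and (c), let $R_1,\ldots,R_K$ be independent copies of a random $k$-step, and take $K:=\lfloor\Delta/(15\epsilon\sqrt k)\rfloor$. In both cases $1<\lambda\le cp$, so $\Lambda\le e^\lambda\le2^{d-1}$ if $c$ is small. We claim that
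\begin{equation}\label{eq:suffices}
\beta(1/(2T))\le e^{-3\lambda}\ \Longrightarrow\ \Nr\ge K .
\end{equation}
Fix $l$ and $t\ge t_l$. Then $G(t)=G_1R_lG_2$ with orthogonal $G_1,G_2$, and $(C_l,G_1,G_2)$ is independent of $R_l$. Since
\[
(C_l+G(t))I_{m\times p}=G_1\,(G_1^\TT C_lG_2^\TT+R_l)\,G_2I_{m\times p},
\]
the least singular value of this matrix exceeds $1/(2T)$ with probability at most $\beta(1/(2T))$. If $S_l$ sees a time in $[t_l,\Lambda+1]$, then by \eqref{eq:speed} this event occurs at one of the grid points $t_l+i/(14T)$ of that interval. There are at most $30T\Lambda$ such points. Thus \eqref{eq:blind} fails with probability at most
\[
30KT\Lambda e^{-3\lambda}\le T(\Delta/\epsilon)^2e^{-3\lambda}\le e^{-\lambda}\le1/3 .
\]
For a randomized strategy, we condition on its random seed and average. This gives a choice of steps for which it succeeds with probability at most $1/3$, and \eqref{eq:suffices} follows.

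(b) Use the $2$-steps of Lemma~\ref{lem:short} with $\delta=1/(2T)$. For small $c$, its hypothesis holds and $2e^{-c_1p/(4T^2)}\le e^{-3\lambda}$. Since $15\sqrt2<22$, the claim follows from \eqref{eq:suffices}.

(c) Use the steps of Lemma~\ref{lem:long}. Let $k$ be the least multiple of $4$ with $k\ge\kappa_4\lambda T_*^2/p$, where $\kappa_4:=\max\{4,20/c_2\}$. Then $k\le2\kappa_4\lambda T_*^2/p\le2\kappa_4cp\le n$ for small $c$. With $\delta:=1/(2T_*)$, we have $p\delta^2\le k$ and
\[
\beta(1/(2T))\le\beta(\delta)\le3e^{-c_2\kappa_4\lambda/4}\le3e^{-5\lambda}\le e^{-3\lambda}.
\]
By \eqref{eq:suffices}, $\Nr\ge\lfloor\Delta\sqrt p/(15\epsilon T_*\sqrt{2\kappa_4\lambda})\rfloor$.
\end{proof}

\begin{remark}[Assumptions in Theorem~\ref{thm:lower}]\mbox{}
\begin{enumerate}
\item Some relation between the dimension and $\Delta/\epsilon$ is unavoidable. By compactness, finitely many charts $\Ball_{3/2}(S(U))$ cover $\St(p,N)$, so $\Nd$ stays bounded as $\epsilon\to0$ in a fixed dimension. For fixed $T$ and $m=p$, part (b) needs only $p\gtrsim\log(\Delta/\epsilon)$.
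\item The proof uses the requirement $f(U)\le f(U_0)$, because the hard cost is constant away from its valley.
\item The constants are not optimized. The theorem says nothing about the sizes $p\le10$ tested in \cite{KY23}.
\end{enumerate}
\end{remark}

\subsection{Similar frameworks}\label{sec:related}
\subsubsection{Dynamic trivialization}
Up to a linear change of variables, the Cayley retraction at $U$ is $\Phi_S^{-1}$ for a center point with $\Sle=U$ \cite{KY22,KY23}. So Theorem~\ref{thm:lower}(a), with $m=N$, also bounds the number of base points in a deterministic dynamic trivialization \cite{Lez19} with this retraction, provided that all evaluations have $\|V\|_2\le T$. On the orthogonal group, where $N=p$, all parts of the theorem allow arbitrary center points.

\subsubsection{Coverings and pivoting}
Cayley charts give coverings by contractible open sets, and they have been used to study the Lusternik--Schnirelmann category \cite{MPT18}. Pivoting results \cite{HT10,OD14,Bib26} choose a good center point for a \emph{known} orthogonal matrix. Neither addresses our question, since a strategy need not cover the manifold and does not know the point it is looking for.

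\subsubsection{Oracles that reveal a region}
Carmon et al.\ \cite{CJJ20} determined, up to logarithmic factors, the complexity of convex minimization with an oracle that reveals the cost on a Euclidean ball. Definition~\ref{def:strategy} adapts their model to Cayley charts. Zhou et al.\ \cite{ZHTS25} count rounds of parallel point queries for finding stationary points. In both settings, a query reveals a small ball or finitely many points. In contrast, $\Ball_T(S)$ has Frobenius diameter of order $\sqrt p$, and our entire valley may be much shorter than that. It stays hidden because it runs close to the singular points of the charts used so far.

\subsubsection{Orthogonal perturbations}
Rudelson and Vershynin \cite{RV14} proved polynomial bounds on $\|(H+X)^{-1}\|_2$ for Haar orthogonal $H$ and for $X$ not too close to $\Or(p)$. Lemma~\ref{lem:resolvent} is limited to contractions and to constant probability. In exchange, it is uniform up to $\Or(p)$ and admits the weights $B$, which produce the scale $\ell\sqrt p$.

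\section{Conclusion}
We bounded the number of center points needed by any strategy that examines the cost only in localized Cayley charts. For the center points of ALCP, a fixed radius, $p\gtrsim\log(\Delta/\epsilon)$ and $L\gtrsim\Delta$, the worst-case number is $\Theta(\Delta/\epsilon)$. In this regime, no Euclidean algorithm and no rule for choosing these center points can guarantee the handful of changes seen in experiments. Randomized strategies do better once the radius is well above $\sqrt p$, or once the block size is a large multiple of $p$. We have not determined the factor $\sqrt\lambda$ left open by Theorem~\ref{thm:lower}(c), the behavior for intermediate block sizes, or the complexity when $L\ll\Delta T^2$.

\appendix
\section{Schur reduction and Cauchy matrices}\label{app}
\begin{proof}[Proof of Fact~\ref{fact:schur}]
If $Z_{22}u=-u$, then $Z(0,u)=-(0,u)$ because $Z$ is a contraction, so $u=0$. Thus $I+Z_{22}$ is invertible. For $x\in\R^j$, put $u:=-(I+Z_{22})^{-1}Z_{21}x$. Then $Z(x,u)=(\red(Z)x,-u)$. Hence $\|\red(Z)x\|\le\|x\|$, with equality if $Z$ is orthogonal. The remaining claims follow from block inversion and from the definition.
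\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
(a) The law of $\Xi_k$ is invariant under orthogonal conjugation, so we may take $F=I_{k\times j}$. By Fact~\ref{fact:schur}, the leading block of $\varphi(H)$ is $\varphi(\red(H))$. The matrix $\red(H)$ is orthogonal without eigenvalue $-1$, so it lies in $\SO(j)$. Its law is invariant under right multiplication by $\SO(j)$, so it is Haar distributed.

(b) We first take $Z=0$. Let $j=2q$, and let $e^{\pm\mathrm i\theta_1},\ldots,e^{\pm\mathrm i\theta_q}$ be the eigenvalues of a Haar distributed element of $\SO(j)$. By Weyl's formula \cite[Theorem 3.1]{Mec19}, the angles have density proportional to $\prod_{a<b}(\cos\theta_a-\cos\theta_b)^2$ on $[0,\pi]^q$. The variables $u_a:=\sin^2(\theta_a/2)$ therefore have density proportional to
\[
\prod_{a<b}(u_a-u_b)^2\prod_au_a^{-1/2}(1-u_a)^{-1/2}\qquad\text{on }[0,1]^q .
\]
We have $\|\Xi_j\|_2\le t$ if and only if $u_a\le\rho:=(1+t^{-2})^{-1}$ for all $a$. Substituting $u_a=\rho v_a$ and using $(1-\rho v_a)^{-1/2}\le(1-v_a)^{-1/2}$, we get
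\[
\Pr(\|\Xi_j\|_2\le t)\le\rho^{q(q-1)+q/2}=\rho^{j(j-1)/4}.
\]

For general $Z$, we approximate $\Xi_j$ by mixtures of centered Gaussians. For even $s\ge j$, let $\mathsf G\in\R^{s\times j}$ be standard Gaussian and independent of $\Xi_s$, and put $\Theta_s:=\mathsf G^\TT\Xi_s\mathsf G/s$. Apply (a) to the polar factor of $\mathsf G$. Since $\mathsf G^\TT\mathsf G/s\to I$ in probability, $\Theta_s$ converges in law to $\Xi_j$ as $s\to\infty$.

Given $\Xi_s$, choose an orthonormal basis in which $\Xi_s=\left[\begin{smallmatrix}0&D\\-D&0\end{smallmatrix}\right]$ with $D$ diagonal, and split $\mathsf G$ into blocks $\mathsf G_1,\mathsf G_2$ in this basis. Then $s\Theta_s=\mathsf G_1^\TT D\mathsf G_2-\mathsf G_2^\TT D\mathsf G_1$, which is centered Gaussian given $\Xi_s$ and $\mathsf G_1$. By Anderson's inequality \cite{And55}, translating a symmetric convex set cannot increase its centered Gaussian measure. Hence $\Pr(\|Z+\Theta_s\|_2<t)\le\Pr(\|\Theta_s\|_2\le t)$. The first event is open and the second is closed, so the portmanteau theorem gives $\Pr(\|Z+\Xi_j\|_2<t)\le\Pr(\|\Xi_j\|_2\le t)$.
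\end{proof}

\end{document}
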